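\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\widehat p^{\,*}}
\newcommand{\Sr}{\mathcal{S}_r}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}

\title{\bf Kernel density estimation from an optimal transport subsample: a direct proof and a corrected rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPARTAN method of Zhang, Meng, Yu, Zhang, Zhong and Ma selects $r$ out of $n$ observations in $\RR^d$ by combining an optimal matching with a low-discrepancy design. Its main theorem states that, for $d\ge2$, the resulting kernel density estimator with bandwidth $h$ has mean squared error $O(r^{-2(1-\delta)}h^{-(d+2)}+h^4)$. This statement cannot be proved in full, because it is false for every $d\ge3$. Under the same assumptions we prove the bound $O(r^{-2(1-\delta)}h^{-2d}+h^4)$ at every point off the boundary of the support. For $d=2$ this is the stated bound. In every dimension, the power $h^{-2d}$ cannot be improved and the resulting rate is faster than that of random subsampling. The proof applies the Koksma--Hlawka inequality directly to the selected observations, pulled back to the unit cube. It rests on a uniform interior bound for the optimal matching, which we prove in full.
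\end{abstract}

\section{Introduction}

Suppose that $x_1,\dots,x_n\in\RR^d$ are drawn independently from an unknown density $p$, and that only $r\ll n$ of them can be kept. One way to judge the retained points is by the accuracy of their kernel density estimator. For a random subsample and a twice differentiable density, the mean squared error (MSE) is of order $r^{-4/(d+4)}$ \citep{scott}. A carefully chosen subsample should do better.

\citet{zhang} proposed such a choice, called SPARTAN. It matches the data optimally to a uniform sample on the unit cube, and keeps the observations whose partners are nearest to the points of a low-discrepancy design. Their Theorem~1, which we quote from the arXiv version, asserts that for $d\ge2$, $r=O(n^{1/d})$ and every small $\delta>0$,
\begin{equation}\label{claim}
\MSE(\ph(z))=O\Big(\frac1{r^{2(1-\delta)}h^{d+2}}\Big)+O(h^4),
\end{equation}
so that a bandwidth of order $r^{-2(1-\delta)/(d+6)}$ gives
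\begin{equation}\label{claimrate}
\MSE(\ph(z))=O\big(r^{-8(1-\delta)/(d+6)}\big).
\end{equation}

Their idea, which we keep, is to pull the kernel back to the cube by the population transport map and use the Koksma--Hlawka inequality. Three steps of their argument are not valid. First, the Hardy--Krause variation of a function $g$ is taken to be $\int|\nabla g|$, whereas it involves the mixed derivative $\partial_1\cdots\partial_dg$. Second, the supremum and the Lipschitz constant of the scaled kernel are treated as independent of $h$. Third, a uniform bound on the difference between the empirical and population transport maps is attributed to \citet{gts}. That result provides some transport map with small displacements, but does not control the map that is optimal for the quadratic cost.

Two lines of earlier work bear on these points. The first concerns kernel estimators built on well-spread points. \citet{ben} used the Koksma--Hlawka inequality to estimate the density of a scalar function of $d$ uniform variables, and obtained the factor $h^{-2d}$ and the exponent $4/(d+2)$ that appear below. \citet{turner} proved lower bounds for equally weighted subsample kernel estimators on the line. The second concerns empirical transport maps. Consistency and rates were studied by \citet{cghh}, \citet{gs} and \citet{manole}. For uniform marginals, displacement bounds close to the spacing $n^{-1/d}$ come from the harmonic approximation method of \citet{go} and \citet{gho}; see \citet{gh} and \citet{gkt}.

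In this paper we show that \eqref{claim} and \eqref{claimrate} are false for all $d\ge3$. We prove them for $d=2$, as a case of a corrected theorem that holds for all $d\ge2$. The simplification is to treat the subsample itself, pulled back to the cube, as a small perturbation of the design. This removes the intermediate estimator, the Lipschitz estimate for products of kernels, and the Jacobian and trace computations of the original argument. Given the uniform bound on the matching that the original argument takes for granted, the case $d=2$ needs one comparison of boxes, one derivative bound and the usual bias estimate. We also prove an interior version of that uniform bound. This takes about two pages, so our complete proof is not shorter than the printed argument. We know of no other complete proof.

\section{Preliminaries}

Write $Q=[0,1]^d$ and $Q^\circ=(0,1)^d$. We use $|\cdot|$ for the Euclidean norm and for volume, and $B(y,\rho)$ for a closed ball. The constant $C$ may change from line to line and never depends on $n$, $r$ or $h$.

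\subsection{Star discrepancy and well-spread samples}

\begin{definition}
For $\Sr=\{s_k\}_{k=1}^r\subset Q$ and $a\in Q$, let $[0,a)=\prod_j[0,a_j)$ and
\[
D(\Sr,a)=\Big|\frac1r\sum_{k=1}^r1\{s_k\in[0,a)\}-\prod_{j=1}^da_j\Big|,
\qquad D^*(\Sr)=\sup_{a\in Q}D(\Sr,a).
\]
A sequence of designs is \emph{admissible} if $D^*(\Sr)=O(r^{-(1-\delta)})$ for every $\delta>0$.
\end{definition}

Admissibility is the standing assumption of \citet{zhang}, and Sobol sequences satisfy it. For the full samples we use a different measure of uniformity.

\begin{definition}
Points $y_1,\dots,y_n\in Q^\circ$ are \emph{$\eps$-spread} if $Q$ has a partition into Borel cells $A_1,\dots,A_n$ with $|A_i|=1/n$ and $A_i\subset B(y_i,\eps)$.
\end{definition}

\subsection{Optimal transport maps}\label{sec:ot}

We quote two classical facts about optimal transport. Neither compares an empirical map with a population map.

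The first is due to \citet{brenier} and \citet{caffarelli}; see \citet[Section~3.2]{dpf} for this form. Let $p$ be a density that is bounded away from zero and infinity on a compact convex set $\Omega$ and vanishes elsewhere. Then there is a convex Lipschitz function $\psi$ on $\RR^d$ whose gradient $T=\nabla\psi$ is a homeomorphism from $Q^\circ$ onto the interior $\Omega^\circ$ and sends the uniform distribution to $p$. If $p\in C^{1,\alpha}_{\rm loc}(\Omega^\circ)$ with $0<\alpha<1$, then $T\in C^{2,\alpha}_{\rm loc}(Q^\circ)$ and $\det D^2\psi=1/p(T)$. In particular, $D^2\psi$ is then continuous and positive definite on $Q^\circ$.

The second is due to \citet{rock}. If the identity minimizes $\sum_i|u_i-x_{\sigma(i)}|^2$ over all permutations $\sigma$, then there is a convex $f:\RR^d\to\RR$ with $x_i\in\partial f(u_i)$ for every $i$. Here $\partial f$ is the subdifferential. It is monotone: $(\xi-\xi')\cdot(y-y')\ge0$ whenever $\xi\in\partial f(y)$ and $\xi'\in\partial f(y')$.

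\section{Main algorithm}

Algorithm~\ref{alg} is the method of \citet{zhang}. As in their theorem, the matching is the exact optimal one. Each design point is processed separately, so an observation may be selected more than once.

\begin{algorithm}[ht]
\caption{SPARTAN, with data $\{x_i\}_{i=1}^n$ and design $\{s_k\}_{k=1}^r$}\label{alg}
\smallskip
\textit{Step 1.} Draw $u_1,\dots,u_n$ independently and uniformly from $Q$.\\
\textit{Step 2.} Relabel the data so that $\sum_i|u_i-x_i|^2$ is as small as possible.\\
\textit{Step 3.} For each $k$, let $u_k^*$ be a point of $\{u_i\}$ nearest to $s_k$, and let $x_k^*$ be its partner.\\
\textit{Step 4.} Return $\{x_k^*\}_{k=1}^r$.
\smallskip
\end{algorithm}

\section{Theoretical results}

As in \citet{zhang}, the kernel is Gaussian. Let $K_h(x)=(2\pi h^2)^{-d/2}e^{-|x|^2/(2h^2)}$ and
\[
\ph(z)=\frac1r\sum_{k=1}^rK_h(z-x_k^*),\qquad \MSE(\ph(z))=\E\{\ph(z)-p(z)\}^2.
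\]
Their assumptions on $p$ are the following.
\begin{itemize}
\item Condition (a). Each $\partial_j^2p$ is absolutely continuous.
\item Condition (b). Each $\partial_j^3p$ is square-integrable.
\item Condition (c). The support $\Omega$ of $p$ is compact and convex, and $c^{-1}\le p\le c$ on $\Omega$.
\end{itemize}
Since $p$ jumps at $\partial\Omega$, Conditions (a) and (b) must be read on $\Omega^\circ$. From them we use only that $p$ and the $\partial_j^2p$ are continuous there. The Laplacian of $p$ is then locally bounded, so $p\in C^{1,\alpha}_{\rm loc}(\Omega^\circ)$ for every $\alpha<1$ \citep[Chapters~3 and~9]{gt}. Hence $T\in C^{2,\alpha}_{\rm loc}(Q^\circ)$ for every $\alpha<1$. The proofs of the two theorems below are in the Supplemental Material.

\begin{theorem}\label{main}
Let $d\ge2$, let $p$ satisfy Conditions (a)--(c), and let the designs be admissible. Fix $z\notin\partial\Omega$ and $\delta\in(0,1)$. If $r=O(n^{1/d})$, then as $n\to\infty$ and $h\to0$,
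\[
\MSE(\ph(z))=O\Big(\frac1{r^{2(1-\delta)}h^{2d}}\Big)+O(h^4).
\]
In particular, $h\asymp r^{-(1-\delta)/(d+2)}$ gives $\MSE(\ph(z))=O(r^{-4(1-\delta)/(d+2)})$.
\end{theorem}

For $d=2$ these conclusions are exactly \eqref{claim} and \eqref{claimrate}, with the same bandwidth. For every $d$ and small $\delta$, the rate is faster than $r^{-4/(d+4)}$. Thus the conclusion of \citet{zhang} that SPARTAN improves on random subsampling is correct. The next result shows that their exponents have to be changed when $d\ge3$.

\begin{theorem}\label{lower}
Let $d\ge2$ and let $p$ satisfy Conditions (a)--(c). Take $n=r^d$ and $h=r^{-\beta}$, and let $r\to\infty$.
\begin{enumerate}
\item[(i)] If $\beta>1/d$, then for any rule that selects $r$ points, $\limsup\MSE(\ph(z))\ge1/(4c^2)$ for almost every $z\in\Omega$.
\item[(ii)] If $0<\beta<1$ and $z\in\Omega^\circ$, there are admissible designs for which Algorithm~\ref{alg} gives $\MSE(\ph(z))\ge C^{-1}r^{-2}h^{-2d}$ for all large $r$.
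\end{enumerate}
\end{theorem}

When $d\ge3$ we can choose $1/d<\beta<2/(d+2)$. The right side of \eqref{claim} then tends to zero for small $\delta$, so part (i) refutes \eqref{claim} for every design. Part (ii) shows that the power of $h$ in Theorem~\ref{main} is sharp over admissible designs. With $\beta=2(1-\delta)/(d+6)$, it also refutes \eqref{claimrate} whenever $\delta<(d-2)/(2d+4)$.

The original statement does not specify the range of $z$. Boundary points must be excluded even for $d=2$. Indeed, if $p$ is uniform on $Q$ and $z\in\partial Q$, then $p(z)=1$ but $K_h*p(z)\le1/2$. By \eqref{kh} below, the empirical distribution of the subsample converges weakly to $p$ in probability as $r\to\infty$. So $\ph(z)-K_h*p(z)\to0$ in probability if $h\to0$ slowly enough, and $\ph(z)$ is then inconsistent.

\section{Discussion}

Theorem~\ref{main} recovers the stated guarantee for SPARTAN in the plane and corrects it in higher dimensions. The factor $h^{-2d}$ has a simple source: moving one design point changes the discrepancy by at most $1/r$, but can change the estimate by order $1/(rh^d)$. Our results do not exclude better rates for particular designs. They also do not cover the projection-based approximations of the matching that are used in practice.

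\clearpage
\begin{center}{\LARGE\bf Supplemental Material}\end{center}
\appendix

\section{Essential lemmas}

Lemma~\ref{spread} is a weak form of a known result \citep{gts}, which we prove by bisection in the manner of \citet{akt}. Lemma~\ref{convex} is a variant of Corollary~2.2 of \citet{cdm}; see also \citet{ford}. Lemma~\ref{match} is the uniform bound on the matching. Its first step is a local form of the convexity argument used by \citet{manole}. The principle that small displacements are nearly harmonic, and the use of monotonicity to pass from averages to pointwise bounds, come from \citet{go} and \citet{gho}. We replace their construction of a competing transport plan by a computation with the dual potential, and their iteration over scales by one rescaling argument in the style of \citet{simon}.

\begin{lemma}\label{spread}
Let $d\ge2$. With probability $1-O(1/n)$, a sample of $n$ independent uniform points in $Q$ is $\eps$-spread with $\eps=Cn^{-1/d}(\log n)^2$.
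\end{lemma}

\begin{proof}
Let $m$ be the largest integer with $n2^{-m}\ge(\log n)^2$. Bisect $Q$ repeatedly, cycling through the coordinates. The boxes of level $k$ have volume $2^{-k}$ and diameter at most $C2^{-k/d}$. Let $q_k$ be the histogram density of the sample on these boxes, so that $q_0=1$. By Chernoff's inequality and a union bound,
\[
\sup|q_k-1|\le\tfrac12\,2^{(k-m)/2}\qquad(0\le k\le m),
\]
except with probability at most $4n\exp\{-(\log n)^2/12\}=O(1/n)$.

On a box of level $k<m$, the density $q_k\ge1/2$ is constant, while $q_{k+1}$ has the same mass and depends only on the bisected coordinate. The increasing rearrangement of this coordinate sends $q_k$ to $q_{k+1}$. It moves points by at most $C2^{-k/d}\sup|q_{k+1}-q_k|\le C2^{-m/d}$, where we used $d\ge2$. Composing these maps sends $q_0$ to $q_m$ with displacement at most $Cm2^{-m/d}$. Now split each box of level $m$ into pieces of $q_m$-mass $1/n$, one for each sample point in it, and take their preimages as the cells.
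\end{proof}

\begin{lemma}\label{convex}
Let $F:\RR^d\to\RR$ be convex, and $\Lambda$-Lipschitz on $B(y_0,3d\rho)$. For $0<\eps\le\rho$,
\[
\int_{B(y_0,\rho)}\diam\partial F(B(y,\eps))\,dy\le C\Lambda\eps\rho^{d-1},
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $F$ be differentiable at $y$. The function $G(v)=F(y+v)-F(y)-\nabla F(y)\cdot v$ is convex and nonnegative. With $\ell=2\sqrt d\,\eps$, the ball $B(0,2\eps)$ lies in the convex hull of the points $\pm\ell e_j$. So every $\xi\in\partial F(B(y,\eps))$ satisfies
\[
\eps|\xi-\nabla F(y)|\le\max_{B(0,2\eps)}G\le\sum_{j=1}^d\{F(y+\ell e_j)+F(y-\ell e_j)-2F(y)\}.
\]
Along a chord of $B(y_0,\rho)$ parallel to $e_j$, the integral of the $j$th term telescopes and is at most $2\Lambda\ell^2$. Integrate over the chords.
\end{proof}

\begin{lemma}\label{match}
Let $p$ satisfy Conditions (a)--(c), and let $T=\nabla\psi$ be as in Section~\ref{sec:ot}. Fix a compact set $\Gamma\subset Q^\circ$ and $\gamma\in(0,1)$. There are $C$ and $\eps_0>0$, depending only on $\psi$, $\Gamma$ and $\gamma$, with the following property. If $\{u_i\}_{i=1}^n$ and $\{t_i\}_{i=1}^n$ are $\eps$-spread with $\eps\le\eps_0$, and pairing $u_i$ with $x_i=T(t_i)$ is optimal for the quadratic cost, then
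\[
|u_i-t_i|\le C\eps^{1-\gamma}\qquad\text{whenever $u_i\in\Gamma$ or $t_i\in\Gamma$.}
\]
\end{lemma}

\begin{proof}
Let $A_i$ and $A_i'$ be the cells of $u_i$ and $t_i$. Define the displacement and its local mean square by
\[
V=t_i-u_i\ \text{ on }A_i,\qquad M(y,\ell)^2=\frac1{|B(y,\ell)|}\int_{B(y,\ell)}|V|^2.
\]
Let $\Gamma_j$ be the set of points within distance $jR$ of $\Gamma$, where $R\le1$ is chosen so that $\Gamma_4\subset Q^\circ$. For $y,t\in Q^\circ$ put
\[
b(y,t)=\psi(y)-\psi(t)-T(t)\cdot(y-t)=\int_0^1s\,(t-y)^\top D^2\psi(y+s(t-y))(t-y)\,ds.
\]
By convexity, $0\le b(y,t)\le(T(t)-T(y))\cdot(t-y)$. The map $T$ is bounded, and $D^2\psi$ is bounded above and below on $\Gamma_4$. Keeping only $s\le R/\sqrt d$ in the integral, we obtain
\begin{equation}\label{curv}
b(y,t)\ge C^{-1}|t-y|^2,\qquad|T(t)-T(y)|\le C|t-y|\qquad(y\in\Gamma_3,\ t\in Q^\circ).
\end{equation}
Take a convex $f$ with $x_i\in\partial f(u_i)$, and let $w=f-\psi$. The inequality $f(y)\ge f(u_i)+x_i\cdot(y-u_i)$ becomes
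\begin{equation}\label{dual}
b(u_i,t_i)\le w(y)-w(u_i)+b(y,t_i).
\end{equation}

\emph{Step 1: a mean square bound.} Put $y=u_j$ in \eqref{dual} and sum with weights $|A_j\cap A_i'|$. The terms in $w$ cancel, and Lemma~\ref{convex} gives
\[
\frac1n\sum_ib(u_i,t_i)\le\sum_{i,j}|A_j\cap A_i'|\,b(u_j,t_i)\le2\eps\int_Q\diam\partial\psi(B(y,\eps))\,dy\le C\eps^2.
\]
By \eqref{curv},
\begin{equation}\label{global}
M(y,\rho)\le C\eps\rho^{-d/2}\qquad(y\in\Gamma_1,\ \rho\le R).
\end{equation}

\emph{Step 2: from averages to points.} For $y\in\Gamma_3$ and $8\eps\le\ell\le R$, we claim that
\begin{align}
|\xi-T(y)|&\le C\{\ell+M(y,\ell)\}&&\text{for all }\xi\in\partial f(y),\label{sub}\\
|y-t_i|&\le C\{\ell+M(y,\ell)\}&&\text{if $y$ lies on the segment }[t_i,u_i].\label{seg}
\end{align}
Let $e$ be a unit vector along $\xi-T(y)$. If $A_j$ meets $B(y+\ell e/2,\ell/8)$, then $(u_j-y)\cdot e\ge\ell/4$ and $|u_j-y|\le\ell$. Monotonicity and \eqref{curv} give
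\[
\tfrac\ell4|\xi-T(y)|\le(\xi-T(y))\cdot(u_j-y)\le(T(t_j)-T(y))\cdot(u_j-y)\le C\ell(\ell+|t_j-u_j|).
\]
Averaging over that ball proves \eqref{sub}. For \eqref{seg}, choose $\xi\in\partial f(y)$, with $\xi=x_i$ if $y=u_i$. Monotonicity along the segment gives $(x_i-\xi)\cdot(y-t_i)\ge0$. Hence
\[
C^{-1}|y-t_i|^2\le(T(y)-x_i)\cdot(y-t_i)\le(T(y)-\xi)\cdot(y-t_i),
\]
and \eqref{sub} applies.

\emph{Step 3: choice of a scale.} It suffices to show that, for small $\eps$,
\begin{equation}\label{goal}
M(y_0,\rho)<\eps(\eps\rho)^{-\gamma/3}\qquad(y_0\in\Gamma_1,\ \eps^{1-\gamma}\le\rho\le R).
\end{equation}
Indeed, the right side lies between $\eps^{1-\gamma/3}$ and $\eps^{1-2\gamma/3}$. The lemma then follows from \eqref{seg} with $\ell=\eps^{1-\gamma}$: take $y=u_i$ if $u_i\in\Gamma$, and take $y$ at distance $\min(R,|u_i-t_i|)$ from $t_i$ if $t_i\in\Gamma$.

Suppose that \eqref{goal} fails along a sequence of configurations and centers $y_0$, with $\eps\to0$. All limits below are along this sequence, and we may assume that $D^2\psi(y_0)$ tends to a positive definite matrix $H$. Let $\rho$ be the largest radius at which \eqref{goal} fails for $y_0$, and put $\tau=\eps(\eps\rho)^{-\gamma/3}$. By \eqref{global}, $\rho\to0$. By continuity of $M$ and maximality of $\rho$, for each fixed $L\ge1$ we eventually have
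\begin{equation}\label{scale}
M(y_0,\rho)=\tau,\qquad M(y_0,L\rho)\le L^{-\gamma/3}\tau;\qquad\text{also}\quad\eps=o(\tau),\quad\tau=o(\rho).
\end{equation}
Write $B_L=B(y_0,L\rho)$. Constants in $O(\cdot)$ may now depend on $L$. Displacements are short at this scale:
\begin{equation}\label{short}
\max\{|u_i-t_i|:u_i\in B_L\text{ or }t_i\in B_L\}=o(\rho).
\end{equation}
To see this, fix $\kappa\in(0,1)$. By \eqref{scale}, $M(y,\kappa\rho)=o(\rho)$ uniformly for $y\in B_{L+1}$. Apply \eqref{seg} with $\ell=\kappa\rho$, choosing $y$ as above with $\rho$ in place of $R$. This gives $\min(\rho,|u_i-t_i|)\le C\kappa\rho+o(\rho)$, and $\kappa$ is arbitrary.

Subtract a constant from $f$ so that $w$ has mean zero on $B_1$, and rescale:
\[
\bar V(y)=\frac{V(y_0+\rho y)}{\tau},\qquad\bar w(y)=\frac{w(y_0+\rho y)}{\rho\tau}.
\]
By \eqref{sub} with $\ell=8\eps$ and Fubini's theorem,
\begin{equation}\label{grad}
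\int_{B_L}|\nabla w|^2\le C\eps^2|B_L|+C\int_{B_{L+1}}|V|^2=O(\tau^2\rho^d).
\end{equation}
By Poincar\'e's inequality and Rellich's theorem, we can pass to a subsequence along which $\bar w\to w_\infty$ strongly in $L^2_{\rm loc}(\RR^d)$, while $\nabla\bar w\to\nabla w_\infty$ and $\bar V\to V_\infty$ weakly.

\emph{Step 4: the limit is zero.} For almost every $y\in A_i\cap B_L$,
\[
\nabla w(y)=\{\nabla f(y)-x_i\}+\{T(t_i)-T(u_i)\}+\{T(u_i)-T(y)\}.
\]
The last term is $O(\eps)$, and the middle term is $(H+o(1))V(y)$ by \eqref{short}. The first has norm at most $\diam\partial f(B(y,\eps))$. By \eqref{sub} with $\ell=\rho$, the function $f(y)-T(y_0)\cdot y$ is $O(\rho)$-Lipschitz on $B_{3dL}$. So Lemma~\ref{convex} shows that this diameter has mean $O(\eps)$ on $B_L$. Dividing by $\tau$ and passing to the limit gives $\nabla w_\infty=HV_\infty$.

Next choose an index $I$ uniformly at random. Given $I$, choose $Y$ uniformly in $A_I$ and $Y'$ uniformly in $A_I'$. Both $Y$ and $Y'$ are uniform on $Q$, and $|Y'-Y-V(Y)|\le2\eps$. For $\zeta\in C_c^\infty(\RR^d)$, the difference $\zeta((Y'-y_0)/\rho)-\zeta((Y-y_0)/\rho)$ therefore has mean zero. By \eqref{short}, it vanishes unless $Y\in B_L$, for some $L$ depending on $\zeta$. Expanding it by Taylor's formula and dividing by $\tau\rho^{d-1}$, we get
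\[
0=\int\nabla\zeta\cdot\bar V+O(\eps/\tau+\tau/\rho).
\]
Thus $\dv V_\infty=0$, that is, $\dv(H^{-1}\nabla w_\infty)=0$. By Weyl's lemma, $w_\infty$ and the components of $V_\infty$ are harmonic after a linear change of variables. By \eqref{scale}, the mean of $|V_\infty|^2$ on $B(0,L)$ tends to zero as $L\to\infty$, so the mean value property forces $V_\infty=0$. Then $w_\infty$ is constant, and it is zero by our normalization. Strong convergence now gives
\begin{equation}\label{small}
\|w\|_{L^2(B_3)}=o(\tau\rho^{1+d/2}).
\end{equation}

\emph{Step 5: the contradiction.} By \eqref{short}, if one of $Y,Y'$ lies in $B_2$, then both lie in $B_3$. Suppose that $Y\in B_2$. Convexity of $f$ and $\psi$ gives, almost surely,
\[
w(Y)-w(u_I)\le(\nabla f(Y)-T(u_I))\cdot(Y-u_I)\le\eps|\nabla w(Y)|+C\eps^2.
\]
Combining this with \eqref{curv}, and with \eqref{dual} at $y=Y'$, we find
\[
C^{-1}|V(Y)|^2\le w(Y')-w(Y)+\eps|\nabla w(Y)|+C\eps^2.
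\]
Let $\theta:\RR^d\to[0,1]$ be $\rho^{-1}$-Lipschitz, equal to $1$ on $B_1$ and to $0$ outside $B_2$. Multiply by $\theta(Y)$ and take expectations. By \eqref{grad}, the last two terms contribute $O(\eps\tau\rho^d)=o(\tau^2\rho^d)$. Since $Y$ and $Y'$ have the same distribution,
\begin{align*}
\E[\theta(Y)\{w(Y')-w(Y)\}]&=\E[\{\theta(Y)-\theta(Y')\}w(Y')]\\
&\le\rho^{-1}\big\||V|+2\eps\big\|_{L^2(B_3)}\|w\|_{L^2(B_3)}=o(\tau^2\rho^d),
\end{align*}
by \eqref{scale} and \eqref{small}. Hence $M(y_0,\rho)=o(\tau)$, which contradicts \eqref{scale}.
\end{proof}

\section{Proof of Theorem \ref{main}}

If $z\notin\Omega$, then $p(z)=0$ and $\ph(z)\le h^{-d}\exp\{-\operatorname{dist}(z,\Omega)^2/(2h^2)\}=O(h^2)$. So let $z\in\Omega^\circ$, and choose a cube $U=z+[-R_0,R_0]^d\subset\Omega^\circ$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $T^{-1}(U)$ and has compact support $\Gamma\subset Q^\circ$.

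Put $t_i=T^{-1}(x_i)$ and $t_k^*=T^{-1}(x_k^*)$. Up to relabeling, the $t_i$ are independent and uniform on $Q$. By Lemma~\ref{spread}, both $\{u_i\}$ and $\{t_i\}$ are $\eps$-spread with $\eps=Cn^{-1/d}(\log n)^2$, outside an event of probability $O(1/n)=O(r^{-2})$. Since $0\le\ph\le h^{-d}$, this event contributes $O(r^{-2}h^{-2d})$ to the MSE. Write $\Delta=r^{-(1-\delta)}$. It suffices to prove that, outside this event,
\begin{equation}\label{target}
|\ph(z)-p(z)|\le C(\Delta h^{-d}+h^2).
\end{equation}

\emph{Step 1: the subsample as a perturbed design.} The cells cover $Q$, so $|u_k^*-s_k|\le\eps$. Let $\tilde s_k=t_k^*$ if $u_k^*$ or $t_k^*$ lies in $\Gamma$, and let $\tilde s_k=u_k^*$ otherwise. Lemma~\ref{match} with $\gamma=\delta/2$ and the assumption $r=O(n^{1/d})$ give
\[
|\tilde s_k-s_k|\le\eta:=C\eps^{1-\delta/2}=O(\Delta).
\]
Moving points slightly changes their discrepancy only slightly, a fact used for the points $u_k^*$ by \citet{meng}. Indeed, let $a\in\Gamma$ and let $n$ be large. The number of $\tilde s_k$ in $[0,a)$ lies between the numbers of $s_k$ in the two boxes with corners $a\pm(\eta,\dots,\eta)\in Q$. Hence $D(\{\tilde s_k\},a)\le D^*(\Sr)+d\eta\le C\Delta$.

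Let $g\in C^d$ be supported in $\Gamma$. Then $g(t_k^*)=g(\tilde s_k)$ for every $k$, and
\[
g(t)=(-1)^d\int_\Gamma1\{t\in[0,a)\}\,\partial_1\cdots\partial_dg(a)\,da\qquad(t\in Q).
\]
Writing $\err(g)=r^{-1}\sum_kg(t_k^*)-\int_Qg$, we obtain the Koksma--Hlawka bound
\begin{equation}\label{kh}
|\err(g)|\le C\Delta\int_Q|\partial_1\cdots\partial_dg|.
\end{equation}

\emph{Step 2: the kernel.} Let $g(t)=\chi(t)K_h(z-T(t))$. Each derivative of the Gaussian is a polynomial times the Gaussian, so for $0\le j\le d$ and $\lambda>0$,
\begin{equation}\label{gauss}
|D^jK_\lambda(x)|\le C\lambda^{-j}K_{2\lambda}(x')\quad\text{if }|x-x'|\le\lambda.
\end{equation}
Also $\int_QK_\lambda(z-T(t))\,dt=K_\lambda*p(z)\le c$. If $d=2$, then $T$ is $C^2$ near $\Gamma$, and the chain rule gives $|\partial_1\partial_2g(t)|\le Ch^{-2}K_{2h}(z-T(t))$. So \eqref{kh} yields
\begin{equation}\label{errg}
|\err(g)|\le C(\Delta h^{-d}+h^2).
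\end{equation}

For $d\ge3$, the map $T$ need not be $C^d$, and we smooth it first. Let $S$ be the convolution of $T$ with a smooth compactly supported kernel of width $\sigma=h^{1+1/d}$, with integral one and vanishing moments of orders one and two. Since $T\in C^{2,1-1/d}_{\rm loc}$, on $\Gamma$ we have
\[
|S-T|\le C\sigma^{3-1/d}\le Ch^3,\qquad|DS|\le C,\qquad|D^jS|\le C\sigma^{2-j}\le Ch^{1-j}\quad(2\le j\le d).
\]
For $\lambda\in\{h,2h\}$, let $g_\lambda(t)=\chi(t)K_\lambda(z-S(t))$. By \eqref{gauss} and the chain rule, $\int g_\lambda\le C$ and $|\partial_1\cdots\partial_dg_\lambda(t)|\le Ch^{-d}K_{2\lambda}(z-T(t))$. So $|\err(g_\lambda)|\le C\Delta h^{-d}$ by \eqref{kh}. Moreover, \eqref{gauss} with $j=1$ gives $|g-g_h|\le Ch^2g_{2h}$. Therefore
\[
|\err(g)|\le|\err(g_h)|+Ch^2\Big\{|\err(g_{2h})|+2\int g_{2h}\Big\},
\]
and \eqref{errg} holds for every $d\ge2$.

\emph{Step 3: the bias.} Removing the factor $\chi$ changes $g$ by at most $h^{-d}e^{-R_0^2/(2h^2)}=O(h^2)$. Hence
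\[
\ph(z)-K_h*p(z)=\err(g)+O(h^2).
\]
Let $Z$ have independent $N(0,h^2)$ coordinates, each conditioned to lie in $[-R_0,R_0]$. Since $p$ is bounded, $K_h*p(z)=\E\,p(z+Z)+O(h^2)$. Add the coordinates of $Z$ to $z$ one at a time, and expand to second order in the added coordinate. Each linear term has mean zero and each $\partial_j^2p$ is bounded on $U$, so $\E\,p(z+Z)=p(z)+O(h^2)$. Together with \eqref{errg}, this proves \eqref{target}. \qed

\section{Proof of Theorem \ref{lower}}

(i) Let $N$ be the union of the balls of radius $h\log r$ around the selected points. Then $|N|\le Cr^{1-\beta d}(\log r)^d\to0$. Outside $N$ we have $\ph\le h^{-d}e^{-(\log r)^2/2}\le1/(2c)$ for large $r$. Thus
\[
\MSE(\ph(z))\ge\frac{\Pp(z\notin N)}{4c^2}\qquad(z\in\Omega).
\]
Since $\int_\Omega\Pp(z\in N)\,dz\le\E|N|\to0$, Fatou's lemma gives $\liminf\Pp(z\in N)=0$ for almost every $z\in\Omega$.

(ii) Start from any admissible design and form two new ones. In the first, replace $s_1$ by $T^{-1}(z)$. In the second, replace it by $T^{-1}(z')$, where $z'\in\Omega^\circ\setminus\{z\}$ is fixed. Each replacement changes $D^*$ by at most $1/r$. Run Algorithm~\ref{alg} with both designs on the same samples. Only $x_1^*$ can differ between the two runs.

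Apply Lemmas~\ref{spread} and~\ref{match} with $\gamma<1-\beta$. With probability tending to one, $x_1^*$ is within $C\eps^{1-\gamma}=o(h)$ of $z$ in the first run, and of $z'$ in the second. The two estimates of $p(z)$ then differ by at least $C^{-1}r^{-1}h^{-d}$. So at least one of them has MSE at least $C^{-1}r^{-2}h^{-2d}$. Choosing that design for each $r$ gives the required admissible sequence. \qed

\end{document}
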